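# Perfect Recovery for Random Geometric Graph Matching Can Require Embeddings as Long as the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Austern showed that two noisy copies of a random intersection graph can be matched by embedding each copy with a shallow graph neural network and solving an assignment problem. We ask how far a better network could go. We allow the embedding of a vertex to be any function of its entire graph and all the features, and we restrict only its length in bits. On half of their phase diagram, and polynomially far above the density at which the two graphs determine the matching, embeddings of up to $n$ bits match only $o(n)$ of the $n$ vertices. Near that density we find the optimal length up to logarithmic factors: *each* vertex needs as many bits as the graph has edges. The lower bound is unconditional. It holds for every fixed intersection threshold and every noise variance $\sigma^2\gg 1/\log n$, and it also applies to correlated Erdős–Rényi graphs.

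## 1 INTRODUCTION

Graph neural networks (GNNs) are commonly applied to graph alignment in two stages. A network is run on each graph separately to embed its vertices, and an assignment problem then pairs vertices with similar embeddings [Nowak et al., 2018; Azizian and Lelarge, 2021]. Many algorithms with provable guarantees start in the same way, with a hand-designed signature in place of the learned embedding.

Liu and Austern [2025] analyzed this pipeline on a random intersection graph. Each of $n$ vertices has about $s$ out of $d$ binary features, and the average degree is of order $m$. Each of two observed copies keeps an edge with probability $q$ and adds Gaussian noise of variance $\sigma^2$ to the features. They proved that a two-layer network recovers the matching if

$$
\min\Bigl\{s,\ \frac{qm}{s},\ \frac{qm}{\sigma^2s^2}\Bigr\}\gg\log n+\log d, \tag{1}
$$

and that the last term is nearly tight for that network. They also remark that perfect recovery needs $qm/s$ to be bounded below, and they compare (1) with the information-theoretic condition $q^2m\gg\log n$.

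When $m$ is well below $s^2$, the information-theoretic condition is much weaker than $qm\gtrsim s$. It is natural to ask whether a deeper or better trained network can reach it. We show that none can, unless the embedding of a single vertex is about as long as a description of the whole graph.

### 1.1 Contributions

1. We prove a lower bound against every method that embeds the graphs separately and then solves an assignment problem. Suppose that $qm$ is polynomially smaller than $s$, that $q^2m$ is at most a small power of $n$, and that $\sigma^2\gg1/\log n$. Then matching a constant fraction of the vertices takes $nqm/(1+q^2m)^{O(1)}$ bits per vertex.
2. We show that this is tight up to logarithmic factors when $\log n\ll q^2m\le(\log n)^{O(1)}$. In that range $O(nqm\log n)$ bits give perfect recovery.
3. We prove the lower bound for any exchangeable model with controlled degrees in which one vertex, given all the others, resembles a vertex of a correlated Erdős–Rényi pair. We then verify this property for noisy random intersection graphs.

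### 1.2 Limitations

1. Length is measured in bits. Real embeddings are covered at any precision that fits the budget, but exact real arithmetic is not.
2. The degrees are polynomial in $n$, and the admissible exponent of $q^2m$ is small.
3. Methods that consult both graphs while embedding, or that refine the assignment using both edge sets, are outside the lower bound. The matching upper bound takes exponential time.

### 1.3 Related work

The closest work is that of Liu and Austern [2025]. Their two impossibility theorems each concern one fixed estimator and rule out only perfect recovery. Ours covers all encoders and scores and rules out partial recovery.

The information-theoretic limits for Erdős–Rényi graphs were studied by Pedarsani and Grossglauser [2011], Cullina and Kiyavash [2016], and Wu et al. [2022]. Rácz and Sridhar [2023] and Vassaux [2026] treat inhomogeneous graphs. Our upper bound is the analogue of these results and uses the classical overlap estimator. We prove it directly because, given the features, edges here have probability $q$, far above the average density.

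Signatures with provable guarantees include degree profiles [Ding et al., 2021], partition trees [Mao, Rudelson and Tikhomirov, 2023], and chandelier counts [Mao, Wu, Xu and Yu, 2023]. All of them need a much stronger correlation than information theory does. The evidence for a barrier comes from low-degree polynomials [Ding et al., 2023], and it extends to general algorithms under the low-degree conjecture [Li, 2025]. Our bound concerns a different resource and needs no conjecture.

For GNNs, Loukas [2020] used communication complexity to bound the capacity needed to identify a graph, and Lagesse and Lelarge [2025] related alignment accuracy to the Weisfeiler–Leman hierarchy. Both limit what the network can compute, whereas our encoder is unrestricted. Hadar et al. [2019] give communication lower bounds for estimating correlation from samples that are already aligned. We know of no earlier lower bound on the length of an embedding for matching that reaches the size of the graph.

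Several of our tools are standard. A short message says little about a typical input bit, as in the index problem [Kremer et al., 1999]. Proposition 4 below uses the coupling of Marton [1986]. Conditioning on all but one edge or vertex to compare a latent model with an Erdős–Rényi graph appears in Brennan et al. [2020] and Liu et al. [2022]. The main new step is a recursion that carries the bound for a typical edge back to the embedded vertex.

### 1.4 Notations

We identify a binary vector with its support and a graph with its edge set, and we write $G_e$ for the indicator of $e\in G$. The Erdős–Rényi law is $\mathbb G(n,\nu)$. Relative entropy is $\mathrm{KL}$, and $\mathrm{kl}(a\|b)$ is its value for two Bernoulli laws. An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters, and $n$ is always large.

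## 2 PROBLEM DEFINITION

**Definition 1** (Correlated noisy intersection graphs; Liu and Austern, 2025). Fix an integer $t\ge1$. The matrix $X$ has rows $x_1,\dots,x_n\in\{0,1\}^d$ with independent $\mathrm{Bern}(s/d)$ entries. The graph $A$ joins $i$ and $j$ when $|x_i\cap x_j|\ge t$. An observation $(G,Y)$ keeps each edge of $A$ independently with probability $q$ and adds independent $\mathcal N(0,\sigma^2)$ noise to each entry of $X$. We see two conditionally independent observations $(G,Y)$ and $(G',Y')$. The second is relabeled by a uniformly random permutation $\pi^*$.

As in that paper, $m$ is defined by $s^2=td(m/n)^{1/t}$. Throughout, we fix $\varepsilon\in(0,1)$ and assume

$$
s\ge n^{\varepsilon},\qquad n^{\varepsilon}\le m\le n^{1-\varepsilon},\qquad d\le n^{1/\varepsilon}. \tag{2}
$$

**Definition 2** (Embedding method). A method of length $B$ consists of an encoder $z_i=\phi(G,Y,i)\in\{0,1\}^B$ and a real-valued score $S$. Its output is

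$$
\hat\pi\in\operatorname*{arg\,max}_{\pi}\ \sum_{i=1}^n S\bigl(z_i,\pi(i);G',Y'\bigr), \tag{3}
$$

with ties broken uniformly. The functions $\phi$ and $S$ are arbitrary measurable maps. They may depend on the model parameters and on randomness independent of the data, such as trained weights. The method is *Siamese* if $S(z_i,j;G',Y')$ depends only on $z_i$ and $z'_j=\phi(G',Y',j)$.

The network of Liu and Austern is Siamese, with $B=d$ and $S=\langle z_i,z'_j\rangle$. The definition also covers networks of any depth or order, graph transformers, and spectral embeddings, once their outputs are stored with finite precision.

## 3 MAIN RESULTS

We first record that the two graphs determine the matching, whatever the value of $qm/s$.

**Theorem 1** (Perfect recovery with long embeddings). *If $q^2m\gg\log n$, then with probability tending to one $\pi^*$ is the unique maximizer of $|\pi(G)\cap G'|$. Hence, for every $\sigma$, a Siamese method of length $O(nqm\log n)$ achieves perfect recovery.*

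This method stores the entire edge list in every embedding. Our main result says that one cannot do much better. Set

$$
\delta=\frac{\varepsilon}{3t},\qquad L=\lceil1/\varepsilon\rceil+2,\qquad \varepsilon_0=\frac{\delta}{4L+4}.
$$

**Theorem 2** (Impossibility of recovery with shorter embeddings). *Suppose that*

$$
n^{\varepsilon}\le qm\le n^{-\varepsilon}s,\qquad q^2m\le n^{\varepsilon_0},\qquad \sigma^2\log n\to\infty. \tag{4}
$$

*Then every embedding method of length*

$$
B\ll\frac{nqm}{(1+q^2m)^{2L+2}} \tag{5}
$$

*satisfies $\mathbb E\,|\{i:\hat\pi(i)=\pi^*(i)\}|=o(n)$. The same holds if (3) is replaced by any rule that guesses $\pi^*(i)$ from $(z_i,G',Y')$.*

The right side of (5) is at least of order $n^{1-\delta/2}qm$, so every $B\le n$ is excluded. The two theorems together give the following.

**Corollary 1** (Optimal length). *Under (4), if $\log n\ll q^2m\le(\log n)^{O(1)}$, then the least length that allows perfect recovery is $nqm$, up to a power of $\log n$. The same is true for matching any constant fraction of the vertices.*

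To see why Theorem 2 should hold, give the embedding of a vertex $v$ to an observer of the second graph. Under (4), essentially the only trace of $v$ there is its roughly $q^2m$ common edges. A common edge helps only if its other endpoint can be recognized, so the question passes to the neighbors of $v$, and then to theirs. The encoder does not know which edges are common, so from its point of view this is a random walk. After $L$ steps the walk has mixed, and $B\ll nqm$ bits say almost nothing about the next edge. Each step costs a factor of order $1+q^2m$.

**Remark 1** (Phase diagram). Let $m\asymp n^\alpha$ and $d\asymp n^\beta$. The region left by the first two terms of (1) at constant $q$ is

$$
0<\beta-\frac{1-\alpha}{t}<2\alpha .
$$

In its upper half, where $\beta-(1-\alpha)/t>\alpha$, both theorems apply for small $\varepsilon$ whenever $\log n\ll q^2m\le n^{\varepsilon_0}$. Methods of length at most $n$ therefore miss the information-theoretic range of $q$ by a power of $n$. This includes every method that estimates each $x_i$ by a binary vector with $O(s)$ ones, since $s\log d\ll n$ in this region.

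For example, take $t=2$, $m=n^{1/2}$, $s=n^{1/3}$, $\sigma=1$ and $q=n^{-1/4}\log n$. Perfect recovery is possible, and it needs $n^{5/4+o(1)}$ bits per vertex. The network of Liu and Austern outputs $d\asymp n^{11/12}$ bits.

**Remark 2** (When short embeddings suffice). The noise condition in (4) has the right order. If $\sigma^2\log n\to0$, rounding $Y$ recovers $X$, and $O(s\log d)$ bits suffice for every $q$. The same length suffices under (1). If $q=1$, Theorem 1 shows that the graph has no nontrivial automorphism with high probability, so a canonical label of $\lceil\log_2n\rceil$ bits suffices.

**Remark 3** (Erdős–Rényi graphs). Theorem 2 also holds for two $q$-subsamples of $\mathbb G(n,m/n)$ with $m\le n/2$, assuming only $qm\ge n^\varepsilon$ and $q^2m\le n^{\varepsilon_0}$. This is the case $P=Q$ of Appendix E. Since exact recovery is possible there when $q^2m\gg\log n$ [Wu et al., 2022], Corollary 1 carries over.

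## 4 OPEN PROBLEMS

We have not determined the optimal length when $q^2m$ is a large power of $n$. At constant noise, we have also not treated the range $s\lesssim qm\lesssim s^2$ between (4) and (1). It would be interesting to know whether a few rounds of exchange between the two encoders can shorten the embeddings, and whether exact real embeddings compared by inner products need a comparable dimension.

## A PRELIMINARIES

**Proposition 1** (Chernoff bound). *A sum $N$ of independent Bernoulli variables with mean $\mu$ satisfies $\mathbb P(N\ge x)\le(e\mu/x)^x$ for $x>0$, and $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$.*

**Proposition 2** (van den Berg and Kesten, 1985). *For two increasing events in finitely many independent bits, the probability that they are certified by disjoint sets of ones is at most the product of their probabilities.*

**Proposition 3.** *Let $\varphi(x)=x\log x-x+1$, $a\in[0,1]$ and $b\in(0,1/2]$. Then*

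$$
|a-b|\le\sqrt{2b\,\mathrm{kl}(a\|b)}+2\,\mathrm{kl}(a\|b),\qquad \mathrm{kl}(a\|b)\le5b\,\varphi(a/b).
$$

*Proof.* Write $\mathrm{kl}(a\|b)=b\varphi(\frac ab)+(1-b)\varphi(\frac{1-a}{1-b})$, a sum of two nonnegative terms. The first has second derivative $1/a$ in $a$, so it is at least $(a-b)^2/(2\max\{a,b\})$. Since $\max\{a,b\}\le b+|a-b|$, the first claim follows. The second term is at most $2(a-b)^2$, because $\varphi(x)\le(x-1)^2$. It is therefore at most four times the first. ∎

**Proposition 4.** *Let $E$ be a random graph on $[n]$, $U$ a random variable, $\nu\le1/2$ and $D=n\nu$. Suppose that $\mathrm{KL}\bigl(\mathrm{law}(U,E)\,\|\,\mathrm{law}(U)\otimes\mathbb G(n,\nu)\bigr)\le I$. Then*

$$
\sum_e\mathbb E\,\bigl|\mathbb P(E_e=1\mid U)-\nu\bigr|\le\sqrt{nDI}+2I.
$$

*Moreover, $E$ can be coupled with $\tilde E\sim\mathbb G(n,\nu)$ so that $\mathbb E|E\triangle\tilde E|$ obeys the same bound.*

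*Proof.* Order the pairs, and let $a_e$ be the probability of $E_e=1$ given $U$ and the earlier pairs. The chain rule gives $\sum_e\mathbb E\,\mathrm{kl}(a_e\|\nu)\le I$. By Proposition 3 and Cauchy–Schwarz, $\sum_e\mathbb E|a_e-\nu|\le\sqrt{nDI}+2I$. Jensen's inequality gives the first claim. For the second, generate $E_e$ and $\tilde E_e$ by comparing the same fresh uniform variable with $a_e$ and with $\nu$. ∎

## B AUXILIARY LEMMAS

Put $\theta=s/d$, $p=s^2/d$ and $p_0=\mathbb P(A_{12}=1)$. By (2), $p\lesssim n^{-\varepsilon/t}$. Since $|x_1\cap x_2|\sim\mathrm{Binom}(d,\theta^2)$, we have $p_0\asymp p^t\asymp m/n$. We often use the identity $\theta/p=1/s$, and the following union bound for an independent row $x$ and a fixed set $U$:

$$
\mathbb P(|x\cap U|\ge j)\le(|U|\theta)^j,\quad\text{which is at most }(2p)^j\text{ if }|U|\le2s. \tag{6}
$$

**Lemma 1.** *There are constants $c_1,c_2>0$ such that, with overwhelming probability:*

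1. *$s/2\le|x_i|\le2s$ for all $i$;*
2. *all degrees of $A$ lie in $[c_1m,c_2m]$;*
3. *each set of $t$ features is contained in at most $m/\log n$ rows.*

*Proof.* The size $|x_i|$ is binomial with mean $s$. Given a row with size in $[s/2,2s]$, its degree is binomial with success probability $\asymp p^t$. The number of rows containing a given $t$-set is binomial with mean $n\theta^t\asymp m/s^t$. Apply Proposition 1 and a union bound over $n^{O(1)}$ events. ∎

## C PROOF OF THE PERFECT RECOVERY RESULT

We may take $\pi^*$ to be the identity. For a permutation $\pi$, let $N_\pi=\sum_{e:\,\pi e\ne e}A_eA_{\pi e}$.

**Lemma 2.** *Fix $\zeta\in(0,1)$. With probability tending to one, every $\pi$ satisfies $N_\pi\le(3+4c_2)\zeta rm$, where $r$ is the number of vertices it moves.*

*Proof.* Fix $\pi$ and reveal the rows one at a time, fixed points first. Charge each pair $e\ne\pi e$ to the last revealed vertex $u$ of $e\cup\pi e$, which is a moved vertex. If $u$ lies in both pairs, then $e=\{u,\pi^{-1}u\}$. This accounts for at most $r$ pairs. Otherwise one of the two pairs lies among earlier vertices.

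Let $T_u$ be the set of earlier vertices $w$ such that $\{\pi u,\pi w\}$ or $\{\pi^{-1}u,\pi^{-1}w\}$ is an edge of $A$ between earlier vertices. It is determined before $x_u$ is revealed, and

$$
N_\pi\le r+2\sum_{u\text{ moved}}|\{w\in T_u:A_{uw}=1\}|. \tag{7}
$$

Call $u$ *bad* if the earlier rows obey the upper bounds of Lemma 1 and $u$ has at least $\zeta m$ neighbors in $T_u$. Those upper bounds give $|T_u|\le2c_2m$.

Suppose that $u$ is bad, and let $h$ be a constant. For each of these neighbors $w$, fix a $t$-subset of $x_u\cap x_w$. Choose $h$ neighbors in turn, so that each subset contains a feature outside the union of the previous subsets. Each step excludes at most $\binom{th}{t}m/\log n\le\zeta m/2$ neighbors. Hence at least $(\zeta m/2)^h$ sequences in $T_u^h$ satisfy

$$
|x_u\cap(x_{w_1}\cup\dots\cup x_{w_h})|\ge h.
$$

By (6), a fixed sequence does so with probability at most $(2hp)^h$. By Markov's inequality, the conditional probability that $u$ is bad is $O(p^h)$. This is at most $n^{-3/\zeta}$ if $h$ is large enough.

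So at least $\zeta r$ vertices are bad with probability at most $2^rn^{-3r}$. At most $n^r$ permutations move $r$ vertices, so with high probability this happens for none of them. On the event of Lemma 1, (7) then gives $N_\pi\le r+2\zeta rm+4c_2\zeta rm$. ∎

*Proof of Theorem 1.* By Lemma 1 and Proposition 1, with high probability $G\cap G'$ has minimum degree at least $c_1q^2m/2$. A moved vertex lies in at most one pair fixed by $\pi$. Hence every $\pi$ that moves $r$ vertices satisfies

$$
\sum_{e:\,\pi e\ne e}G_eG'_e\ge c_1rq^2m/5 .
$$

Given $X$, the sum $\sum_{e:\,\pi e\ne e}G_eG'_{\pi e}$ is $\mathrm{Binom}(N_\pi,q^2)$. Take $\zeta$ small in Lemma 2. By Proposition 1, this sum reaches $c_1rq^2m/5$ with probability at most $e^{-c_1rq^2m/5}\le n^{-3r}$. A union bound shows that the identity is the unique maximizer.

For the Siamese method, let $z_i$ consist of $i$ and the edge list of $G$, which has $O(nqm)$ edges with high probability. Let the score of $(z_i,z'_j)$ be $1$ if the overlap maximizer sends $i$ to $j$, and $0$ otherwise. ∎

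## D COMPARISON WITH ERDŐS–RÉNYI GRAPHS

From now on we assume (4). We relabel the first observation by $\pi^*$, so that the two observations are aligned. By exchangeability, the aligned pair is independent of $\pi^*$.

### D.1 The reference model

Let $\omega=(C,E,E',Y,Y')$, where $C,E,E'$ are graphs, and put $G=C\cup E$ and $G'=C\cup E'$. Under the product measure $Q$, we have $C\sim\mathbb G(n,\chi)$ and $E,E'\sim\mathbb G(n,\nu)$, and all entries of $Y,Y'$ are $\mathcal N(0,\sigma^2)$. Here

$$
\chi=\frac{q^2p_0(1-p_0)}{1-\bar qp_0},\qquad \nu=\frac{qp_0(1-q)}{1-qp_0},\qquad \bar q=2q-q^2.
$$

These values satisfy $(1-\chi)(1-\nu)=1-qp_0$ and $(1-\chi)(1-\nu)^2=1-\bar qp_0$. Thus, under $Q$, the graphs $G$ and $G'$ are two $q$-subsamples of $\mathbb G(n,p_0)$. Since $q\to0$,

$$
D:=n\nu\asymp qm,\qquad k:=n\chi\asymp q^2m.
$$

To define $P$, draw $H=G\cup G'$, $Y$ and $Y'$ from Definition 1. Then draw each triple $(C_e,E_e,E'_e)$ independently from its $Q$-law given $H_e$. In both models an edge of $H$ is assigned to $G$, $G'$ or both with the same probabilities. So $(G,Y,G',Y')$ has the correct law under $P$.

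The *data at $u$* are $y_u$, $y'_u$ and the triples on all pairs containing $u$. Let $P_u$ be the law obtained from $P$ by redrawing the data at $u$ from $Q$, and put $\kappa=\mathrm{KL}(P\|P_u)$.

**Proposition 5.** *The law $P$ is exchangeable, and:*

- **(H1)** $\nu\le1/2$, $D\ge n^\delta$ and $D^{L-1}\ge n$.
- **(H2)** *With overwhelming probability, the degrees of $C$ are at most $(1+k)\log^2n$ and those of $E$ are at most $D\log^2n$.*
- **(H3)** $\kappa\le n^{-\delta}$.

Exchangeability and (H1) are immediate. Given $A$, the graphs $C$ and $E$ are subsamples of $A$ at rates $\chi/p_0$ and $\nu/p_0$, so (H2) follows from Lemma 1 and Proposition 1. The rest of this appendix proves (H3).

### D.2 Most features of a vertex stay hidden

Write $H=A\cap\Gamma$, where $\Gamma\sim\mathbb G(n,\bar q)$ is independent of $X$. Fix vertices $u\ne v$, and let $W$ be the set of $\Gamma$-neighbors of $v$ other than $u$. Let $\mathcal G$ be generated by $W$, the true rows $(x_w)_{w\in W}$, and the restrictions of $\Gamma,H,Y,Y'$ to $[n]\setminus\{v\}$. The row $x_v$ is independent of $\mathcal G$ and the other rows jointly. In this subsection, graphs and matrices are restricted to $[n]\setminus\{v\}$.

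Let $\vartheta=(\sigma^2\log n)^{-1/4}$, which tends to zero. Let $\mathcal T$ be the event that:

- every row has at most $2s$ ones;
- for $1\le h\le t$, every $w$ has at most $Dp^{-h}\log n$ neighbors $w'$ in $\Gamma$ with $|x_w\cap x_{w'}|\ge t-h$;
- every entry of $Y-X$ and $Y'-X$ is at most $\vartheta\sigma^2\log n$ in absolute value.

This event has overwhelming probability, by (6), Proposition 1 and the Gaussian tail bound.

For $a\in x_u$, let $K_a$ be the component of $u$ in the subgraph of $H$ induced by the vertices having feature $a$. Put $J=\lceil1/\varepsilon\rceil+1$. Call $a$ *light* if $|K_a|\le J$ and $K_a\cap W=\emptyset$. Let $x_u^\circ\subseteq x_u$ be the set of light features.

**Lemma 3** (Switching). *For $1\le i\le t$ and distinct features $a_1,\dots,a_i$,*

$$
\mathbb P\bigl(\mathcal T,\ a_1,\dots,a_i\in x_u^\circ\mid\mathcal G\bigr)\le\theta^i n^{o(1)},
$$

*where the $o(1)$ is deterministic and uniform in the features.*

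*Proof.* Given $\mathcal G$, the posterior weight of $X$ is proportional to its prior weight times its Gaussian likelihood. It is restricted to matrices that have the given rows on $W$ and satisfy $A\cap\Gamma=H$.

Fix such an $X$ in the stated event, and let $K=\bigcup_\ell K_{a_\ell}$. Call $b\in[d]^i$ *valid* if both of the following hold:

1. Its entries are distinct and absent from every row of $K$.
2. There are no $h\ge1$, $w\in K$ and $\Gamma$-neighbor $w'$ of $w$ such that $|x_w\cap x_{w'}|\ge t-h$ and $x_{w'}$ contains at least $h$ entries of $b$.

A uniform $b$ is invalid with probability

$$
\lesssim\theta+\sum_{h=1}^tDp^{-h}\theta^h\log n\lesssim\theta+\frac{D\log n}{s}=o(1).
$$

For valid $b$, form $X^b$ by replacing $a_\ell$ with $b_\ell$ on $K_{a_\ell}$, for each $\ell$. The prior weight and the rows on $W$ do not change. At most $2tJ$ entries change, so the log-likelihood changes by $O(\vartheta\log n+\sigma^{-2})=o(\log n)$.

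The graph $H$ does not change either. If an edge of $H$ has $a_\ell$ as a common feature and one endpoint in $K_{a_\ell}$, then both endpoints lie there, and they now share $b_\ell$. So no edge is lost. The intersection of two rows of $K$ does not grow in size. Condition 2 prevents a new edge between $K$ and its complement.

Finally, each matrix arises as $X^b$ from at most $(2s)^i$ pairs $(X,b)$. Indeed, the entries of $b$ lie in row $u$ of $X^b$. By condition 2, no $H$-neighbor of $K$ has $b_\ell$ in $X$. Hence $K_{a_\ell}$ is the component of $u$ among the vertices having $b_\ell$ in $X^b$, and so $(X^b,b)$ determines $X$.

Summing posterior weights over the pairs $(X,b)$ shows that the probability in the lemma, multiplied by $n^{-o(1)}d^i/2$, is at most $(2s)^i$. ∎

**Lemma 4.** *Let $\psi=\mathbb P(|x_u\cap x_v|\ge t\mid\mathcal G,x_v)/p_0$ and $\lambda=qm/s$. Then*

$$
\mathbb E[\psi\log\psi]\le n^{o(1)}\bigl(s^{-1}+\lambda^J+\lambda q\bigr).
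$$

*Proof.* Write $\psi=\psi_1+\psi_2$, where $\psi_1=\mathbb P(\mathcal T,\,|x_u^\circ\cap x_v|\ge t\mid\mathcal G,x_v)/p_0$. We have $\mathbb E\psi=1$, $\psi\le1/p_0$, and

$$
\psi_1\log\psi\le\psi_1\log\psi_1+\psi_2\le\psi_1^2-\psi_1+\psi_2 .
$$

Therefore

$$
\mathbb E[\psi\log\psi]\le(\mathbb E\psi_1^2-1)+\bigl(2+\log(1/p_0)\bigr)\mathbb E\psi_2. \tag{8}
$$

*The term $\psi_2$.* Condition on $a\in x_u$. If $|K_a|>j$, there is a sequence of $j$ further vertices, each having $a$ and joined in $H$ to $u$ or to an earlier one. When the earlier row has at most $2s$ ones, a given new vertex does this with probability at most $\bar q\theta(2p)^{t-1}\asymp\lambda/n$. Hence

$$
\mathbb P(\mathcal T,\ |K_a|>j\mid a\in x_u)\lesssim\lambda^j\qquad(j\le J).
$$

The set $W$ is independent of $(K_a,\mathcal T)$ and does not contain $u$. So $\mathbb E[\mathbf 1_{\mathcal T}|x_u\setminus x_u^\circ|]\lesssim s(\lambda^J+\lambda q)$.

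On $\mathcal T$, a contribution to $\psi_2$ requires $x_v$ to contain one feature of $x_u\setminus x_u^\circ$ and $t-1$ other features of $x_u$. Thus

$$
\mathbb E\psi_2\le\frac{\mathbb P(\mathcal T^c)+\mathbb E[\mathbf 1_{\mathcal T}|x_u\setminus x_u^\circ|]\,\theta(2p)^{t-1}}{p_0}\lesssim\lambda^J+\lambda q+n^{-\omega(1)}.
$$

*The term $\psi_1$.* Let $U=x_u^\circ$ on $\mathcal T$ and $U=\emptyset$ otherwise. Let $U'$ be a conditionally independent copy of $U$ given $\mathcal G$. Then $p_0^2\,\mathbb E\psi_1^2$ is the probability that the independent row $x_v$ contains a $t$-subset of $U$ and a $t$-subset of $U'$.

For a fixed set $U$, write $g(U)=\mathbb P(|x_v\cap U|\ge t)$. Use Proposition 2 if the two subsets are disjoint, and a union bound if they share $i\ge1$ features:

$$
p_0^2\,\mathbb E\psi_1^2\le\mathbb E[g(U)g(U')]+\sum_{i=1}^t\mathbb E\binom{|U\cap U'|}{i}\theta^i(2p)^{2(t-i)}. \tag{9}
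$$

By Lemma 3, $\mathbb E\binom{|U\cap U'|}{i}\le d^i\theta^{2i}n^{o(1)}=p^in^{o(1)}$. So the sum in (9) is at most $p^{2t}n^{o(1)}/s$.

By Cauchy–Schwarz and $U\subseteq x_u$, the first term of (9) is at most $\mathbb E\,g(x_u)^2=\mathbb P(A_{12}=A_{13}=1)$. Splitting this probability in the same way bounds it by

$$
p_0^2+\sum_{i=1}^td^{2t-i}\theta^{4t-i}=p_0^2+O(p^{2t}/s).
$$

Hence $\mathbb E\psi_1^2\le1+n^{o(1)}/s$. Substituting both estimates into (8) proves the lemma. ∎

*Proof of (H3).* It suffices to consider $(H,Y,Y')$, since the triples have the same conditional law under $P$ and $P_v$. We apply the chain rule, revealing first $(y_v,y'_v)$ and then the pairs at $v$.

The vector $(y_v,y'_v)$ is independent of the data away from $v$. Bounding relative entropy by the $\chi^2$-divergence in each coordinate, it contributes at most $d\theta^2e^{2/\sigma^2}=pn^{o(1)}$.

For the pair $uv$, everything revealed earlier is determined by $\mathcal G$, $x_v$ and the independent noise at $v$. By convexity and Proposition 3, this pair contributes at most

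$$
\mathbb E\,\mathrm{kl}(\bar qp_0\psi\,\|\,\bar qp_0)\le5\bar qp_0\,\mathbb E[\psi\log\psi].
$$

Summing over $u$ and using Lemma 4,

$$
\kappa\le n^{o(1)}\bigl(p+\lambda+qm\lambda^J+\lambda q^2m\bigr).
$$

By (4), $\lambda\le n^{-\varepsilon}$, $qm\lambda^J\le n^{-\varepsilon}$ and $\lambda q^2m\le n^{-\varepsilon/2}$. Together with $p\lesssim n^{-\varepsilon/t}$, this gives $\kappa\le n^{-\delta}$. ∎

## E PROOF OF THE IMPOSSIBILITY RESULT

This appendix uses only exchangeability and (H1)–(H3).

Fix a set $R$ of $O(1)$ vertices. A *message of $b$ bits* is a random variable $M$ with at most $2^b$ values, whose conditional law given $\omega$ has the form $\mu(G,Y)$. We require $\mu(\tau G,\tau Y)=\mu(G,Y)$ for every permutation $\tau$ that fixes $R$ pointwise. Let $V=(C,E',Y')$, which determines the second observation. Put

$$
\eta=n^{-\delta/3},\qquad \Lambda=\sqrt{b/(nD)}+\eta.
$$

**Proposition 6.** *Redrawing the part of $V$ at the vertices of $R$ from $Q$ changes the law of $(M,V)$ by $O\bigl((1+k)^{L+1}\Lambda\bigr)$ in total variation.*

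We may assume $b\le nD$. Let $f=dP/dQ$. For a scalar or vector function $\Psi$ of $\omega$, write $\|\Psi\|=\mathbb E_Q|\Psi|_1$. Let $T_u$ average over the data at $u$, and let $\Pi$ average over $(E,Y)$, both under $Q$. These operators are contractions.

The function $f_u=T_uf$ is the density of $P_u$. We have

$$
\|f-f_u\|\le\sqrt{2\kappa},\qquad \mathrm{KL}(P\|Q)\le n\kappa. \tag{10}
$$

The first bound is Pinsker's inequality. For the second, add the vertices one at a time. Each term of the chain rule is a divergence between marginals of $P$ and some $P_u$, so it is at most $\kappa$.

For a graph $\gamma$, define

$$
\mu_\gamma=\mu(G\cup\gamma,Y),\qquad F_\gamma=\Pi[f\mu_\gamma].
$$

Thus $F_\gamma$ is the density of $(M,V)$ when $\gamma$ is added to the graph that the encoder sees. Since $|\mu_\gamma|_1=1$, replacing $f$ by another function $\tilde f$ changes $F_\gamma$ by at most $\|f-\tilde f\|$. Define the *vertex influence* and the *edge influence*

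$$
I_{\rm v}(\gamma,u)=\|F_\gamma-T_uF_\gamma\|,\qquad I_{\rm e}(\gamma,u)=\frac1{n-1}\sum_{x\ne u}\|F_{\gamma+ux}-F_\gamma\|.
$$

The distance in Proposition 6 is at most $\sum_{v\in R}I_{\rm v}(\emptyset,v)$.

Fix $v=v_0\in R$ and distinct $v_1,\dots,v_L,w\notin R$. Let $\gamma_\ell$ be the path $v_0v_1\cdots v_\ell$. By symmetry, the influences at $(\gamma_\ell,v_\ell)$ and $(\gamma_\ell,w)$ do not depend on the choice of $v_1,\dots,v_L,w$.

### E.1 Adding a few edges

Let $S^E_\gamma\Psi$ be $\Psi$ evaluated after adding $\gamma$ to $E$, and define $S^C_\gamma$ likewise.

**Lemma 5.** *For every path $\gamma$ with at most $L+1$ edges, $\|S^E_\gamma f-f\|\le\eta$. For every pair $e$, $k\|S^C_ef-f\|\le(1+k)\eta$.*

*Proof.* Let $u$ be an endpoint of $\gamma$, let $e$ be the edge at $u$, and put $g=|f-f_u|$. Since $S^E_\gamma f_u=S^E_{\gamma-e}f_u$,

$$
\|S^E_\gamma f-S^E_{\gamma-e}f\|\le\|S^E_\gamma g\|+\|S^E_{\gamma-e}g\|.
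$$

The function $g$ is invariant under permutations fixing $u$. Let $\tau$ be uniform among them. For $\gamma'\in\{\gamma,\gamma-e\}$ with $j$ edges,

$$
\|S^E_{\gamma'}g\|=\nu^{-j}\,\mathbb E_Q\bigl[g\,\mathbb P_\tau(\tau\gamma'\subseteq E)\bigr].
$$

If all degrees of $E$ are at most $2D\log^2n$, revealing $\tau$ along the path gives $\nu^{-j}\mathbb P_\tau(\tau\gamma'\subseteq E)\le(3\log^2n)^j$. By (H2) and Proposition 1, this degree bound has overwhelming probability under both $P$ and $P_u$. Since $g\le f+f_u$ and $\nu^{-j}=n^{O(1)}$,

$$
\|S^E_{\gamma'}g\|\le(3\log^2n)^j\sqrt{2\kappa}+n^{-\omega(1)}=o(\eta).
$$

Removing the edges one at a time proves the first claim.

For the second, let $u\in e$. As above, $\|S^C_ef-f\|\le\|S^C_eg\|+\|g\|$. Moreover,

$$
k\|S^C_eg\|=\frac n{n-1}\,\mathbb E_Q[g\deg_C(u)]=o\bigl((1+k)\eta\bigr),
$$

by the same truncation of the degree. ∎

### E.2 The recursion

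**Lemma 6** (From edges to a vertex). *For all $\gamma$ and $u$, $I_{\rm v}(\gamma,u)\lesssim(1+k)\bigl(I_{\rm e}(\gamma,u)+\eta\bigr)$.*

*Proof.* The function $F_\gamma$ depends only on $V$. Averaging over the pairs of $E'$ at $u$ and over $y'_u$ leaves $\mu_\gamma$ and $f_u$ unchanged. It therefore changes $F_\gamma$ by at most $2\|f-f_u\|\le\eta$.

Averaging over one bit $C_e$ changes $F_\gamma$ by $2\chi\|S^C_eF_\gamma-F_\gamma\|$. Since $S^C_eF_\gamma=\Pi[(S^C_ef)\mu_{\gamma+e}]$, this is at most

$$
2\chi\bigl(\|S^C_ef-f\|+\|F_{\gamma+e}-F_\gamma\|\bigr).
$$

Averaging operators are contractions, so their composition changes $F_\gamma$ by at most the sum of the individual changes. Sum over the pairs at $u$ and apply Lemma 5. ∎

The next lemma is where we use that the encoder does not know the labels of the second graph.

**Lemma 7** (From vertices to an edge). *For $0\le\ell<L$,*

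$$
I_{\rm e}(\gamma_\ell,v_\ell)\lesssim I_{\rm v}(\gamma_{\ell+1},v_{\ell+1})+I_{\rm v}(\gamma_{\ell+1},w)+\eta.
$$

*Proof.* Write $\gamma=\gamma_\ell$ and $u=v_\ell$. Let $N$ be the set of vertices outside $R$ and $\gamma$. Take distinct $x,y\in N$, and let $\tau$ exchange them.

The invariance of $f$, $\mu$ and $Q$ gives $F_{\gamma+uy}=F_{\gamma+ux}\circ\tau$. The function $T_xT_yF_{\gamma+ux}$ is invariant under $\tau$, because it does not depend on the data at $x$ or $y$. Hence

$$
\|F_{\gamma+ux}-F_{\gamma+uy}\|\le2I_{\rm v}(\gamma+ux,x)+2I_{\rm v}(\gamma+ux,y). \tag{11}
$$

The right side equals $2I_{\rm v}(\gamma_{\ell+1},v_{\ell+1})+2I_{\rm v}(\gamma_{\ell+1},w)$. It also bounds the distance from $F_{\gamma+ux}$ to the average $\bar F=|N|^{-1}\sum_{y\in N}F_{\gamma+uy}$.

It remains to compare $\bar F$ with $F_\gamma$. Since $f_u$ does not depend on the pairs at $u$, we have $\Pi[f_u\mu_{\gamma+uy}]=\Pi[f_u\mu_\gamma E_{uy}/\nu]$. Therefore

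$$
\|\bar F-F_\gamma\|\le2\|f-f_u\|+\mathbb E_Q\Bigl|\frac1{|N|\nu}\sum_{y\in N}E_{uy}-1\Bigr|\lesssim\sqrt\kappa+D^{-1/2}\le\eta.
$$

The $O(1)$ vertices $x\notin N$ contribute $O(1/n)$ to the edge influence. ∎

### E.3 Distant edges have little influence

For $u\ne v$, let $Z_{vu}$ be the number of paths with $L$ edges from $v$ to $u$ in $E$, divided by its mean under $Q$. That mean is of order $D^L/n$.

**Lemma 8** (Mixing). $\mathbb E_P|Z_{vu}-1|\lesssim D^{-1/2}(\log n)^{2L}$.

*Proof.* Two such paths that share $j$ edges, with $1\le j<L$, share at least $j$ interior vertices. Hence

$$
\mathrm{Var}_Q\,Z_{vu}\lesssim\sum_{j=1}^{L-1}D^{-j}+nD^{-L}\lesssim1/D .
$$

By (10) and Proposition 4, the graph $E$ under $P$ can be coupled with $\tilde E\sim\mathbb G(n,\nu)$ so that $\mathbb E|E\triangle\tilde E|\le3n\sqrt D$. With overwhelming probability, each edge of either graph lies on $O((D\log^2n)^{L-1})$ of its paths of length $L$. So the average of $\mathbb E|Z_{vu}(E)-Z_{vu}(\tilde E)|$ over all ordered pairs of distinct vertices is

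$$
\lesssim\frac{n\sqrt D\,(D\log^2n)^{L-1}}{n^2\cdot D^L/n}\le D^{-1/2}(\log n)^{2L}.
$$

By exchangeability, $\mathbb E_P|Z_{vu}-1|$ is the same for all pairs, and the claim follows. ∎

**Lemma 9.** *We have $I_{\rm e}(\gamma_\ell,w)\lesssim\Lambda$ for all $\ell\le L$, and $I_{\rm e}(\gamma_L,v_L)\lesssim\Lambda$.*

*Proof.* Let $\omega\sim P$, and let $M^*$ be any jointly distributed variable with at most $2^be^{O(n\log n)}$ values. By the chain rule, the divergence in Proposition 4 with $U=(M^*,V)$ is at most $\mathrm{KL}(P\|Q)$ plus the entropy of $M^*$. This is $O(b+n\log n)$, so

$$
\frac1{nD}\sum_e\mathbb E\,\bigl|\mathbb P(E_e=1\mid M^*,V)-\nu\bigr|\lesssim\Lambda. \tag{12}
$$

*An edge at a vertex off the path.* Let $\gamma=\gamma_\ell$. Since $\Pi[(S^E_ef)\mu_{\gamma+e}]=\Pi[f\mu_\gamma E_e/\nu]$, Lemma 5 gives

$$
\|F_{\gamma+e}-F_\gamma\|\le\eta+\bigl\|\Pi[f\mu_\gamma(E_e/\nu-1)]\bigr\|=\eta+\nu^{-1}\,\mathbb E\,\bigl|\mathbb P(E_e=1\mid M^*,V)-\nu\bigr|,
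$$

where $M^*$ has conditional law $\mu_\gamma$. Average over all pairs $e$ and apply (12). All but $O(1)$ vertices have the same edge influence as $w$, so the first claim follows.

*An edge at the end of the path.* Let $\gamma$ be any path with $L$ edges from $v$ to a vertex $u$, and let $x$ lie outside $\gamma$. Lemma 5, applied to $\gamma$ and to $\gamma+ux$, gives

$$
\|F_{\gamma+ux}-F_\gamma\|\le2\eta+\Bigl\|\Pi\bigl[f\mu_\emptyset\,\nu^{-L}\mathbf 1\{\gamma\subseteq E\}(E_{ux}/\nu-1)\bigr]\Bigr\|.
$$

For suitable signs $\zeta_{\gamma,x}=\zeta_{\gamma,x}(M,V)$, the last norm equals

$$
\mathbb E\bigl[\zeta_{\gamma,x}\,\nu^{-L}\mathbf 1\{\gamma\subseteq E\}(E_{ux}/\nu-1)\bigr],
$$

where $(\omega,M)$ has its original law. Set $\zeta_{\gamma,x}=0$ for $x$ on $\gamma$, and define

$$
h_u=\frac1{(n-1)\nu}\ \max_{\gamma:\,v\to u}\ \Bigl|\sum_x\zeta_{\gamma,x}(E_{ux}-\nu)\Bigr|.
$$

Now average over $x$ and over all paths $\gamma$ from $v$. All but a fraction $O(1/n)$ of these paths avoid $R\setminus\{v\}$, and those are equivalent to $\gamma_L$ by symmetry. Hence

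$$
I_{\rm e}(\gamma_L,v_L)\lesssim\eta+\frac1n\sum_{u\ne v}\mathbb E[Z_{vu}h_u].
$$

By (H2), $h_u\lesssim\log^2n$ with overwhelming probability. Both $h_u$ and $Z_{vu}$ are always at most $n^{O(1)}$. So Lemma 8 allows us to replace $Z_{vu}$ by $1$ at a cost of $O(\eta)$.

Let $M^*$ consist of $M$ together with, for every $u$, a maximizing path and the sign of its sum. This adds $O(n\log n)$ bits. Then

$$
(n-1)\nu\sum_{u\ne v}h_u=\sum_e\xi_e(E_e-\nu),
$$

where each $\xi_e\in[-2,2]$ is a function of $(M^*,V)$. By (12), $n^{-1}\sum_{u\ne v}\mathbb Eh_u\lesssim\Lambda$. ∎

*Proof of Proposition 6.* Lemmas 6 and 9 show that $I_{\rm v}(\gamma_L,v_L)$ and every $I_{\rm v}(\gamma_\ell,w)$ are $O((1+k)\Lambda)$. Lemmas 6 and 7 then give, for $\ell<L$,

$$
I_{\rm v}(\gamma_\ell,v_\ell)\lesssim(1+k)\bigl(I_{\rm v}(\gamma_{\ell+1},v_{\ell+1})+(1+k)\Lambda\bigr).
$$

By downward induction, $I_{\rm v}(\gamma_\ell,v_\ell)\lesssim(1+k)^{L+1-\ell}\Lambda$. Take $\ell=0$ and sum over $v\in R$. ∎

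### E.4 Proof of Theorem 2

Fix any independent randomness used by $\phi$ and $S$. All bounds below are uniform in it. In the aligned labels, the true partner of vertex $j$ has the embedding

$$
\tilde z_j=\phi(\xi G,\xi Y,\xi(j)),
$$

where $\xi=(\pi^*)^{-1}$ is uniform and independent of $\omega$.

Fix an integer $r$ and a set $R$ of $r$ vertices. For each bijection $\rho:[r]\to R$, the list $M^\rho=(\tilde z_{\rho(1)},\dots,\tilde z_{\rho(r)})$ is a message of $rB$ bits. It has the required invariance because $\xi$ is uniform.

By (5), $(1+k)^{L+1}\sqrt{rB/(nD)}\to0$. By (4), $(1+k)^{L+1}\eta\lesssim n^{\delta/4-\delta/3}\to0$. So Proposition 6 places the law of $(M^\rho,V)$ within $o(1)$ of the law in which the part of $V$ at $R$ is redrawn.

That redrawn law does not depend on $\rho$. Indeed, for a permutation $\tau$ of $R$, the map $(\omega,\xi)\mapsto(\tau\omega,\xi\tau^{-1})$ preserves the distribution, reorders the list, and leaves the data away from $R$ unchanged. Thus the $r!$ laws of $(M^\rho,V)$ are within $o(1)$ of one common law.

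Consider the rule that assigns the $r$ listed embeddings to $R$ so as to maximize their total score, breaking ties uniformly. Its probability of returning $\rho$ on input $(M^\rho,V)$ is the same for every $\rho$. Under the common law, the probabilities of its $r!$ outputs sum to one. Its success probability is therefore at most $1/r!+o(1)$.

If a maximizer of (3) is correct on $R$, then the correct assignment is optimal for this smaller problem. Replacing it by any other optimal assignment on $R$ gives another maximizer of (3). So a uniform maximizer is correct on all of $R$ with probability at most $1/r!+o(1)$.

Let $N$ be the number of correctly matched vertices. Averaging over $R$ gives $\mathbb E(N/n)^r\le1/r!+o(1)$. By Jensen's inequality,

$$
\limsup_{n\to\infty}\ \mathbb E N/n\le(r!)^{-1/r}.
$$

Since $r$ is arbitrary, $\mathbb EN=o(n)$.

Finally, consider a rule that guesses a vertex from one embedding and the second observation, and apply it to the first entry of $M^\rho$. Under the common law, it returns $\rho(1)$ with probability at most $1/r$ on average over $\rho$. Averaging over $R$, its expected fraction of correct guesses is at most $1/r+o(1)$. Letting $r\to\infty$ completes the proof. ∎
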